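# Constant Redundancy for Reconfigurable Bounded-Degree Circuits with Missing Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each wire of a chip is permanently missing with probability $\alpha<1$, independently of the others, and that the chip is tested and configured once after fabrication. Duplicating wires protects a circuit of size $n$ at a cost factor of order $\log n$. We prove that a constant factor suffices for every bounded-degree wiring diagram with a bounded number of pins. There is a design with $O(n/(1-\alpha))$ wires in which, with probability at least $1-\exp(-n/\log^3 n)$, the whole diagram can be realized by disjoint surviving paths of length $O(\log n)$. Cells may also fail at any fixed rate below one. With $k$ pins and yield $1-\delta$, where $\exp(-n/\log^3 n)\le\delta\le 1/2$ and $\alpha$ is bounded away from zero, the optimal number of wires is $\Theta\big((n+k\log(k/\delta))/(1-\alpha)\big)$ for every bounded-degree diagram. In particular, serially loaded LDPC decoders with bounded degrees and finite message alphabets can retain their fault-free thresholds with linearly many wires. The construction adds connections that make the pieces of the design look locally like the hyperbolic plane.

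**Index Terms.** Decoding, defect tolerance, manufacturing yield, reconfiguration, wiring

## I. Introduction

A large chip whose wires are each absent with fixed probability will almost never match its wiring diagram. Chang, Chatterjee, and Varshney [1] studied the effect on message-passing decoders for low-density parity-check (LDPC) codes. They found that decoding degrades gracefully, but that the error probability no longer tends to zero. They proposed looking for architectures, perhaps with added lateral connections, that remain reliable under wiring faults. Behind this lies a general question, which they trace to Elias [2]. Classical fault-tolerance theory lets components fail but trusts the wiring. How much redundancy is needed when the wiring cannot be trusted?

Missing connections can be detected [1], and permanent ones need to be detected only once. A chip can therefore be built with spare parts, tested, and configured to avoid its defects [3]. Tang et al. [4] found fundamental limits for this approach when spares are reached in one hop over reliable wires. Here the wires themselves fail, and a connection may take several hops.

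Two general solutions are known, and both cost a factor of order $\log n$ for a diagram with $n$ nodes. One repeats every wire $O(\log n)$ times. The other uses an expander of size $O(n\log n)$ as a general-purpose router, combining pruning [5], [6] with disjoint-path routing [7], [8]. To our knowledge, no better bound was known for arbitrary bounded-degree diagrams.

More is known for special diagrams. Paths and bounded-degree trees have fault-tolerant designs of linear size [9], [10]. Cayley, de Bruijn, and several other networks have designs with a logarithmic factor in the number of links [11]. Those results preserve the network as a subgraph, which is more than we ask. Wafer-scale integration treats arrays [12], and a randomly faulty butterfly can emulate a fault-free one with very small slowdown by redundant computation and packet routing [13].

We show that the logarithm is unnecessary for every bounded-degree diagram. It is needed only at the pins, which cannot be moved. A matching converse determines the optimal number of wires up to a constant factor.

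The difficulty is that constant duplication leaves a constant fraction of the connections broken, and a general-purpose router spends about $\log n$ wires on each repair. Nearly all repairs should therefore be local. However, a typical Tanner graph is locally a tree, and a break in a tree has no local bypass. We add linearly many wires that create bypasses at all the relevant scales.

The proof adapts several existing ideas. Valiant's two-phase method [14] reduces an arbitrary diagram to random permutations. Baumslag's map from a surface group to a free group [15], used quantitatively and with random permutations by Louder and Magee [16], places each permutation in a graph that is locally a hyperbolic tiling. Each broken connection then receives its own ring around the defects. The rings are allocated by a variant of the moat-growing method of Goemans and Williamson [17].

Sec. II gives the model and the main theorems. Sec. III reduces them to a layout problem and collects tools. Secs. IV and V describe the design and its reconfiguration. Sec. VI returns to decoders and yield, and Sec. VII concludes.

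## II. Background

Logarithms are natural, and graphs may have parallel edges. For a vertex set $A$, $\partial A$ is the set of edges with exactly one end in $A$. The *load* of a family of walks is the largest number of them that visit one vertex.

### A. Wiring Diagrams and Hosts

A *wiring diagram* $G$ is a loopless graph with $n\ge2$ *nodes*, each of degree between $1$ and $\Delta$, and $k\ge0$ *pins*, each joined by a single edge to a node. Pins are the contacts with the outside world.

A *host* is the design that is actually manufactured. It is a graph whose vertices are the same $k$ pins and some number of *cells*, and whose edges are *wires*. A cell can be programmed to act as a node or to pass a signal between two of its wires.

### B. Missing Connections

Each wire is missing with probability $\alpha$ and each cell is dead with probability $\beta$, all independently. Pins do not fail. For $\beta=0$ this is the permanent fault distribution of [1].

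A *realization* of $G$ assigns the nodes to distinct live cells and each pin to itself. It assigns to each edge a surviving path between the images of its ends. The interiors of these paths must be disjoint from one another and from all images of nodes and pins. In other words, a realization is a surviving subdivision of $G$ that fixes the pins. The *yield* of a host is the probability that a realization exists.

### C. Wiring Redundancy

Write $n^*=n+k\log(k/\delta)$, with $n^*=n$ when $k=0$.

**Theorem 1 (Achievability).** *For every $\Delta$ and every $\beta<1$ there is a constant $C$ with the following property. Let $G$ be any wiring diagram, let $0\le\alpha<1$, and let $\exp(-n/\log^3n)\le\delta\le1/2$. Then $G$ has a host of yield at least $1-\delta$ with at most $Cn^*$ cells and at most*
$$\frac{Cn^*}{1-\alpha}$$
*wires. Each cell has at most $C$ distinct neighbors. With probability at least $1-\delta$ there is a realization whose paths have length at most $C\log n$, and it can be found from the list of defects in expected polynomial time.*

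The proof occupies Secs. III–V. For $\alpha$ bounded away from zero, the number of wires is optimal up to a constant factor for every diagram.

**Theorem 2 (Converse).** *Let $0<\alpha<1$ and $0<\delta\le1/2$. Every host of $G$ with yield at least $1-\delta$ has at least*
$$\frac{1}{1-\alpha}\max\Big\{\frac n4,\ \frac{\alpha k}{2}\log\frac k\delta\Big\}$$
*wires.*

*Proof:* A realization uses at least $n/2$ wires, so the expected number of surviving wires is at least $n/4$. This gives the first bound.

Now let $k\ge1$, and let pin $i$ have $d_i$ wires to cells. One of them must survive, so $\prod_i(1-\alpha^{d_i})\ge1-\delta$. Hence $\sum_i\alpha^{d_i}\le-\log(1-\delta)\le\sqrt2\,\delta$. By convexity, the mean $\bar d$ of the $d_i$ satisfies
$$\alpha^{\bar d}\le\sqrt2\,\delta/k\le(\delta/k)^{1/2}.$$
The second bound follows from $\log(1/\alpha)\le(1-\alpha)/\alpha$. ∎

The host in Thm. 1 must depend on $G$. After parallel wires are identified, a host with $O(n)$ cells and bounded neighborhoods has $2^{O(n)}$ subgraphs, whereas there are $2^{\Omega(n\log n)}$ nonisomorphic cubic graphs.

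## III. Analysis Tools

### A. Reduction to a Layout Problem

We first allow a bounded number of paths to share a location. The locations are the elements of $V=\mathbb Z_N$, called *sites*. A random set $F\subseteq V$ is *$p$-sparse* if $\Pr[A\subseteq F]\le p^{|A|}$ for all $A\subseteq V$.

**Theorem 3 (Layout).** *For every $\Delta$ there are $p>0$ and an integer $c$ such that the following holds for all large $N$. For every loopless graph $G$ on $V$ of maximum degree at most $\Delta$, there is a graph $K$ on $V$ of maximum degree at most $32\Delta$ such that, for every $p$-sparse $F$:*

1. *With probability at least $1-\exp(-N/\log^3N)$ there is a layout of $G$ in $K-F$. It consists of a map $\varphi:V\to V\setminus F$ that is at most two-to-one, and a path from $\varphi(x)$ to $\varphi(y)$ for each edge $xy$ of $G$. The paths have length at most $c\log N$ and load at most $c$. They are found in expected polynomial time.*
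2. *For every site $x$ and every $\ell\le N$, the probability that this layout exists and has $\varphi(x)\notin\{x,\dots,x+\ell-1\}$ is at most $e^{-\ell}$.*

*Proof of Thm. 1 from Thm. 3:* Put $\ell=\lceil\log(2k/\delta)\rceil$, or $\ell=1$ if $k=0$. Take $N=\lceil C_1n^*\rceil$, where $C_1$ is large enough that Thm. 3 applies, $N\ge\max\{n,k\ell\}$, and $\exp(-N/\log^3N)\le\delta/2$. Since $k\le\Delta n$, we have $\log N=O(\log n)$.

Place the nodes at distinct sites, putting those adjacent to pins at $0,\ell,2\ell,\dots$. Apply Thm. 3 to $G$ without its pins.

Replace each site by $\nu$ cells. Join any two cells in equal or $K$-adjacent sites by a *bundle* of $\mu$ parallel wires. If a pin is adjacent to the node at $x$, join it by a bundle to every cell in the sites $x,\dots,x+\ell-1$. Charge each bundle to one site at which it ends. Each site is charged at most $J=(32\Delta+1)\nu^2+\Delta\nu$ bundles.

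Put a site in $F$ if it has fewer than $c+2$ live cells, or if some bundle charged to it is entirely missing. Choose $\nu=\nu(\Delta,\beta)$ so that the first event has probability at most $p/2$. With $\mu=\lceil\log(2J/p)/(1-\alpha)\rceil$, the second has probability at most $J\alpha^\mu\le p/2$. Different sites are independent, so $F$ is $p$-sparse.

Given a layout, assign each node $x$ its own live cell in $\varphi(x)$, and each path its own live cell in every site that it visits. All the bundles needed to link these cells contain a surviving wire. Except with probability $ke^{-\ell}\le\delta/2$, each pin also has such a bundle to the cell of its node. This is the required realization. ∎

From here through Sec. V, $N$ is large and implied constants depend only on $\Delta$.

### B. Enlarging the Defect Set

Fix a graph $K$ of maximum degree at most $d$. Say that $A'$ is *$\kappa$-controlled* by $A$ if $A\subseteq A'$ and every component $Q$ of $K[A']$ satisfies $|Q|\le\kappa|Q\cap A|$.

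A component of a larger set meets a smaller set in a union of components of the smaller set. Hence control constants multiply along chains and add under unions. Control also persists when edges are added to $K$. The set of vertices within distance $4$ of $A$ is $(d+1)^4$-controlled by $A$.

**Lemma 1.** *If $F$ is $p$-sparse and $B$ is always $\kappa$-controlled by $F$, then $B$ is $q$-sparse for $q=2^{d+2}p^{1/\kappa}$.*

*Proof:* We may assume $q<1$. Fix a nonempty set $A$. If $A\subseteq B$, let $Q$ be the union of the components of $K[B]$ that meet $A$. Then $|Q\cap F|\ge|Q|/\kappa$.

There are at most $2^{dm}$ candidates for $Q$ of size $m$. Indeed, $Q$ is determined by exploring it from $A$ and recording which neighbors of each vertex belong to it. A given candidate has at least $m/\kappa$ vertices in $F$ with probability at most $2^mp^{m/\kappa}$. Thus
$$\Pr[A\subseteq B]\le\sum_{m\ge|A|}(q/2)^m\le q^{|A|}.\qquad∎$$

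### C. Expanders

A graph has *expansion* $h$ if $|\partial A|\ge h|A|$ whenever $A$ contains at most half of its vertices. Fix $h=1/100$ and $\gamma=h^2/256$.

We use the discrete Cheeger inequalities [19] in the following form. Let a graph have maximum degree at most $4$ and second smallest Laplacian eigenvalue $\lambda$. Then it has expansion $\lambda/2$. Moreover, one can find in polynomial time a nonempty set $A$ of at most half the vertices with $|\partial A|\le4\sqrt\lambda\,|A|$.

The next lemma is a componentwise form of expander pruning [5], [6].

**Lemma 2.** *Let $Y$ be a $4$-regular graph on $V$ with expansion $h$, and let $F\subseteq V$. One can compute in polynomial time a set $D$ that is $1000$-controlled by $F$ in $Y$, such that $Y-D$ has $\lambda\ge\gamma$ whenever $|D|\le N/2$.*

*Proof:* Start with $D=F$. While at least two vertices remain, run the Cheeger algorithm on $Y-D$. If it returns a set $A$ with fewer than $h|A|/4$ boundary edges in $Y-D$, replace $A$ by one of its components with the same property, and add that to $D$. Otherwise stop. In that case $4\sqrt\lambda\ge h/4$, so $\lambda\ge\gamma$.

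We claim that every component $Q$ of $Y[D]$ always satisfies
$$|\partial Q|+\tfrac h2|Q|\le5|Q\cap F|,$$
with boundaries taken in $Y$. This is clear initially. By the expansion of $Y$, an added set $A$ has more than $3h|A|/4$ edges to $D$. Merging $A$ with the components adjacent to it therefore lowers their total boundary by at least $h|A|/2$, which preserves the inequality. It follows that $|Q|\le1000|Q\cap F|$. ∎

A small number of connections can be routed across the pruned graph without using any geometry.

**Lemma 3.** *Let $L$ have between $N/2$ and $N$ vertices, maximum degree at most $4$, and $\lambda\ge\gamma$. Consider at most $N/\log^2N$ pairs of vertices, in which each vertex occurs at most four times. The pairs can be joined by walks of length $O(\log N)$ and load $O(1)$, in expected polynomial time.*

*Proof:* See Appendix A. ∎

## IV. Host Construction

### A. Surface Graphs

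Permutations act on the right. For a permutation $u$ of $V$, let $Y_u$ be the $4$-regular graph with edges $\{x,x+1\}$ and $\{x,xu\}$ for $x\in V$. Loops are allowed. We now add edges to $Y_u$ to create bypasses.

Let
$$\Gamma=\langle a,b,a',b'\mid[a,b]=[a',b']\rangle$$
be the fundamental group of the closed orientable surface of genus two. Its Cayley graph $\mathcal C$ is the graph of the tiling of the plane by octagons, eight at each vertex. We use two standard properties of this tiling. Deleting finitely many vertices leaves exactly one infinite component, and every cycle is a sum modulo $2$ of octagons.

Set
$$R=\lceil(\log\log N)/40\rceil,\qquad r=2R+2,\qquad M=r+1,\qquad w=aba^{-1}b^{-1}.$$
Define a homomorphism $f$ from $\Gamma$ to the free group on $a,b$ by
$$f(a)=a,\quad f(b)=b,\quad f(a')=w^Maw^{-M},\quad f(b')=w^Mbw^{-M}.$$
The relation is respected because $w^M$ commutes with $w$. The free group acts on $V$ by $xa=x+1$ and $xb=xu$, so $\Gamma$ acts on $V$ through $f$.

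The *surface graph* $S_u$ joins each site $x$ to $xa$, $xb$, $xa'$, and $xb'$. It is $8$-regular and contains $Y_u$. For each $x$, the map $g\mapsto xg$ is a covering map from $\mathcal C$ to $S_u$. A *face* of $S_u$ is a closed walk of length eight that spells the relator, so faces are the images of octagons. Each site lies on at most eight faces, and each edge on at most two.

Call $x$ *regular* if $g\mapsto xg$ is injective on the ball of radius $R+1$ about the identity of $\Gamma$. Call $u$ *good* if $Y_u$ has expansion $h$ and all but at most $\sqrt N$ sites are regular.

**Proposition 1.** *A uniformly random permutation is good with probability $1-o(1)$.*

*Proof:* See Appendix B. ∎

### B. Rings

Let $u$ be good, and let $X$ be a connected set of at most $9^R$ sites of $S_u$. By expansion, the components of $S_u-X$ with at most $N/2$ sites have at most $8|X|/h$ sites in total. So there is exactly one larger component. Call its complement the *hull* $\widehat X$. The hull is connected, contains $X$, and has at most $801|X|$ sites. It can only grow when $X$ grows.

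**Lemma 4.** *If $X$ and $X'$ are disjoint sets of this kind, their hulls are nested or disjoint.*

*Proof:* Since $X'$ is connected, it lies in one component of $S_u-X$. If that component is small, then the large component avoids $X'$, and so $\widehat{X'}\subseteq\widehat X$. The same holds with the roles exchanged.

In the remaining case, $\widehat X$ is connected, avoids $X'$, and contains $X$, which lies in the large component of $S_u-X'$. So all of $\widehat X$ lies in that component. ∎

**Lemma 5.** *Let $X$ be connected and lie within distance $R$ of a regular site $x$. There is a connected union of faces, each containing an edge of $\partial X$, that meets every path from $X$ to $V\setminus\widehat X$.*

We call this union the *ring* of $X$. It has $O(9^R)$ sites.

*Proof:* Let $\tilde X$ consist of the elements $g$ of length at most $R$ with $xg\in X$. By regularity, $\tilde X$ is a connected copy of $X$, and edges leaving $\tilde X$ project to edges leaving $X$. Let $O$ be the infinite component of $\mathcal C-\tilde X$. Then $\partial O\subseteq\partial\tilde X$, and both $O$ and its complement are connected.

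The octagons containing an edge of $\partial O$ have connected union, by a parity argument as in [18]. If they did not, we could split $\partial O$ into two nonempty classes so that no octagon has edges in both. Each octagon has an even number of edges in $\partial O$, and hence an even number in the first class. The same then holds for every cycle. But an edge from each class, a path in $O$, and a path in the complement of $O$ form a cycle with exactly one edge in the first class. This is a contradiction.

Let the ring be the projection of this union. Take a path from $X$ to $V\setminus\widehat X$ and lift it, starting in $\tilde X$. It suffices to show that the lift ends in $O$.

The lift ends in some component $P$ of $\mathcal C-\tilde X$. Paths that avoid $X$ lift to paths that avoid $\tilde X$. So the projection of $P$ contains the large component of $S_u-X$, and $|P|>N/2$. On the other hand, the $a$- and $b$-edges of $\mathcal C$ form a $4$-regular forest. If $P$ were finite, at least $2|P|$ edges would leave it, all ending in $\tilde X$. This would give $|P|\le4|X|<N/2$. Hence $P=O$. ∎

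### C. Arbitrary Diagrams

Let $G$ be as in Thm. 3. Split its edges into at most $2\Delta$ matchings, and view each as an involution $\pi_i$ of $V$. Choose $u_i$ uniformly at random and put $v_i=u_i^{-1}\pi_i$. Then $v_i$ is also uniform. By Prop. 1, we can fix a choice in which every $u_i$ and every $v_i$ is good.

Let $U$ be the list of these at most $4\Delta$ permutations, and define
$$K=\bigcup_{u\in U}S_u.$$
Its maximum degree is at most $32\Delta$. Every edge of $G$ has the form $\{x,xu_iv_i\}$. It therefore suffices to find one map $\varphi$ and, separately for each $u\in U$, walks that avoid $F$ and join $\varphi(x)$ to $\varphi(xu)$ for all $x$, with length $O(\log N)$ and load $O(1)$.

## V. Reconfiguration

### A. Moving the Nodes

Apply Lem. 2 to $F$ and each $Y_u$, obtaining sets $D_u$ and graphs $L_u=Y_u-D_u$. Put $D=\bigcup_uD_u$.

Suppose first that $|D|\le N/2$. Set $\varphi(x)=x$ for $x\notin D$. Process the sites $x\in D$ one at a time. Let $\varphi(x)$ be the first of $x+1,x+2,\dots$ that is outside $D$ and has not yet been assigned to a member of $D$. Thus $\varphi$ is at most two-to-one.

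Put $E=D\cup\varphi(D)$. For $x\in D$, the whole arc from $x$ to $\varphi(x)$ lies in $E$. Hence $E$ is $2$-controlled by $D$. If instead $|D|>N/2$, declare failure and put $E=V$, which is again $2$-controlled by $D$.

Let $B$ be the set of sites within distance $4$ of $E$ in $K$. By Sec. III-B, $B$ is $\kappa$-controlled by $F$ for some $\kappa=\kappa(\Delta)$. Using Lem. 1, choose $p$ so that $B$ is $q$-sparse with $q=e^{-400}$. Then
$$\Pr[|D|>N/2]\le2^Nq^{N/2}\le e^{-N}.\tag{1}$$
If $\varphi(x)\notin\{x,\dots,x+\ell-1\}$, then all of these $\ell$ sites lie in $B$. This proves part 2 of Thm. 3.

### B. Demands

Fix $u\in U$. Distances and connectivity now refer to $S_u$. If neither $x$ nor $xu$ is in $D$, the edge between them is the required walk. Otherwise call $x$ a *demand*, with *terminals* $\varphi(x)$ and $\varphi(xu)$. Terminals lie in $L_u$, and each site is a terminal at most four times.

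Call the components of $S_u[B]$ *holes*. A demand and its two terminals lie in one hole, since $B$ contains $x$, $xu$, and the arcs along which they were moved.

Call a connected set *heavy* if at least one third of its sites lie in $B$. Call a site *safe* if it is regular and its ball of radius $2R$ contains no heavy set of $R$ or more sites.

**Lemma 6.** *With probability at least $1-\exp(-N/\log^{5/2}N)$, at most $N/\log^2N$ sites are unsafe.*

*Proof:* Let $j=\lceil N/\log^{5/2}N\rceil$ and $\rho=2^9q^{1/3}\le e^{-120}$. There are at most $N2^{8m}$ connected sets of size $m$, and each has $2^m$ subsets. By sparseness, the probability that there are $j$ disjoint heavy sets, each of at least $R$ sites, is at most
$$\frac1{j!}\Big(N\sum_{m\ge R}\rho^m\Big)^j\le\Big(\frac{2eN\rho^R}{j}\Big)^j\le e^{-j}.$$
The last step uses $\rho^R\le(\log N)^{-3}$.

Outside this event, there are no $j$ regular unsafe sites at pairwise distances greater than $4R$. The number of unsafe sites is then at most $j9^{4R}+\sqrt N$. Since $9^{4R}=O(\log^{1/4}N)$, this is at most $N/\log^2N$. ∎

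Unsafe demands will be routed by Lem. 3. The safe ones may be a constant fraction of all sites, and each will receive a ring.

### C. Growing Clusters

We maintain connected sets called *clusters*. Each safe demand is owned by one cluster that contains it, and is either *waiting* or *served*. Initially the clusters are the holes, each of *age* $0$, and all safe demands are waiting. Round $t=1,2,\dots$ has two steps.

1. Every cluster $X$ with a waiting demand serves one such demand, for which the current set $X$ is recorded. The cluster then adds all neighboring sites, and its age becomes $t$.
2. While two clusters intersect, they are merged. The new cluster owns the demands of both and has the larger of the two ages.

The process ends when no demand is waiting.

At the start of each round the clusters are disjoint, and each hole lies inside a cluster. A cluster with a waiting demand has age $t-1$ at the start of round $t$, and age $t$ during step 2. Of any two clusters merged in round $t$, at least one has age $t$, since clusters of smaller age are unchanged in that round.

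Clusters grow exponentially in a hyperbolic graph, so most of a cluster may be free of defects. The next lemma shows that its diameter is still accounted for by defects.

**Lemma 7.** *At every stage, any two sites of a cluster $X$ lie in a heavy subset of $X$.*

*Proof:* We prove a stronger statement by induction. Let $X$ have age $\tau$, and let $Z$ be any finite list of its sites, possibly empty and possibly with repetitions. Then there is a nonempty connected set $T\subseteq X$ that contains $Z$ and all waiting demands of $X$, and satisfies
$$|T\setminus B|\le2\sigma+(|Z|-2)\tau,\tag{2}$$
where $\sigma$ counts the served demands that are owned by $X$ and lie in $T$.

For a hole, take $T=X$.

Consider growth in round $t$. Replace each entry of $Z$ by an equal or adjacent site of the old cluster. Take the set given by the induction hypothesis for this list, and add $Z$ to it. The set contains the demand just served, because that demand was waiting. Its number of sites outside $B$ is at most
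$$2\sigma+(|Z|-2)(t-1)+|Z|=2(\sigma+1)+(|Z|-2)t,$$
where $\sigma$ is the old count. This proves (2).

Now consider merging $X_1$, of age $t$, with $X_2$, of age $\tau\le t$. Choose $y\in X_1\cap X_2$, and split $Z$ into lists $Z_1$ in $X_1$ and $Z_2$ in $X_2$. If $\tau<t$ and $Z_2$ is empty, then $X_2$ has no waiting demand, and the set for $X_1$ and $Z$ works.

Otherwise, apply the induction hypothesis in each $X_i$ to $Z_i$ with $y$ appended, and take the union. It is connected through $y$. The two clusters own different demands, and the union has at most
$$2\sigma_1+2\sigma_2+(|Z_1|-1)t+(|Z_2|-1)\tau\le2(\sigma_1+\sigma_2)+(|Z|-2)t$$
sites outside $B$. The inequality holds because $\tau=t$ or $|Z_2|\ge1$. This completes the induction.

Demands are distinct sites of $B$, so $\sigma\le|T\cap B|$. For $|Z|=2$, (2) therefore says that $T$ is heavy. ∎

**Lemma 8.** *At every stage, a cluster that owns a demand has diameter less than $R$, with distances measured in $S_u$.*

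*Proof:* A hole with a site within distance $R$ of a safe site has fewer than $R$ sites. Otherwise it would contain a connected set of $R$ sites through that site, contradicting safety. In particular, the lemma holds initially.

Consider the first growth or merge that violates the lemma. In a merge, one participant owns a demand. The other either owns a demand or is an original hole, to which the preceding observation applies. So both have diameter less than $R$. A growth increases the diameter by at most two.

In either case, the new cluster lies within distance $2R$ of a safe demand that it owns. It has two sites at distance at least $R$. By Lem. 7 it contains a heavy set of at least $R$ sites, contradicting safety. ∎

### D. Routing Analysis

By Lem. 8, Lem. 5 applies to every recorded set. Give each safe demand the ring of its recorded set $X$.

*Rings avoid $F$.* The set $X$ contains every hole that it meets. So each edge of $\partial X$ has an end outside $B$, and this end is at distance greater than $4$ from $F$. Every face through it therefore avoids $F$.

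*Rings have bounded load.* Within one round, an edge lies on the boundary of at most two recorded sets. Once it lies on such a boundary, both of its ends belong to a single cluster at the start of every later round. So each edge is a boundary edge for at most two demands in total. The faces through a site contain at most $64$ edges, and hence each site lies on at most $128$ rings.

*Terminals reach their rings.* Take the hulls of the final clusters that own demands, and keep the maximal ones. By Lem. 4 they are pairwise disjoint. Let $W$ be one of them. Since $|W|\le801\cdot9^R\le|L_u|/2$, every $A\subseteq W\cap L_u$ has at least $\gamma|A|/2$ boundary edges in $L_u$.

By the integral max-flow min-cut theorem, we can choose a path in $L_u$ from each site of $W\cap L_u$ to the outside of $W$, so that each edge is used at most $\lceil2/\gamma\rceil$ times. Stop each path when it first leaves $W$. An edge touches at most two maximal hulls, so all these paths together have load $O(1)$.

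The terminals of a safe demand lie in its recorded set $X$, and $\widehat X$ lies in some $W$. By Lem. 5, the paths from both terminals meet the ring. The union of the two paths and the ring is connected, avoids $F$, and has $O(9^R)=O(\log N)$ sites. Route the demand inside this union. Since each site is a terminal at most four times, the total load is $O(1)$.

*Proof of Thm. 3:* By (1) and Lem. 6, except with probability
$$e^{-N}+4\Delta\exp(-N/\log^{5/2}N)\le\exp(-N/\log^3N),$$
we have $|D|\le N/2$ and at most $N/\log^2N$ unsafe sites for each $u\in U$. Route the safe demands as above, and the unsafe demands by Lem. 3 in $L_u$. Concatenate the walks for $u_i$ and $v_i$ as in Sec. IV-C, and shorten the results to paths. They have length $O(\log N)$ and load $O(1)$.

Pruning, cluster growth, and the flow computations take polynomial time. So do the safety tests and the construction of rings, which concern sets of $O(\log N)$ sites. This proves part 1. Part 2 was proved in Sec. V-A. ∎

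## VI. Consequences for Practice

### A. LDPC Decoders

Consider a length-$n$ LDPC code with bounded degrees, and a message-passing decoder whose nodes have a bounded number of states and a bounded message alphabet. The peeling, Gallager A, and Gallager B decoders are examples. Load and unload the decoder through a shift register that passes through its variable nodes. This gives a bounded-degree wiring diagram with $\Theta(n)$ nodes and $O(1)$ pins. We assume that testing, programming, and the clock are reliable.

**Corollary 1.** *Fix $\alpha,\beta<1$. For large $n$, every such decoder has a host with $O(n)$ cells and wires which, after configuration, has the input-output map of the fault-free decoder with probability at least $1-\exp(-n/\log^3n)$. Each message crosses $O(\log n)$ wires. On every channel, the symbol and block error probabilities exceed their fault-free values by at most $\exp(-n/\log^3n)$.*

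*Proof:* Apply Thm. 1. In a realization, every node receives the same messages as in the original diagram. ∎

Thus, for permanent defects, reconfiguration removes both the error floor and the loss of threshold found in [1], at constant redundancy. The code and the encoder are unchanged.

Loading need not be fully serial. With $\delta=1/n$, Thm. 1 permits $O(n/\log n)$ pins at linear cost. If every channel symbol has its own pin, however, Thm. 2 shows that exact realization needs $\Omega(n\log n)$ wires for fixed $\alpha>0$.

### B. Manufacturing Yield

For a diagram with few pins, a fixed redundancy factor gives a yield that tends to one as the circuit grows. No loss of functionality has to be accepted in exchange.

Independence of the defects was used only to show that $F$ is $p$-sparse. The same host therefore tolerates correlated defects, shorts, and misdirected wires, provided that the affected sites can be located and switched off, and that they form a $p$-sparse set.

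The degree restriction can also be dropped if a node may occupy a connected set of cells.

**Corollary 2.** *Let $0\le\alpha<1$, and let $G$ be any loopless graph with $m\ge1$ edges and no isolated vertices. There is a multigraph with $O(m/(1-\alpha))$ edges that contains $G$ as a minor with probability at least $1-\exp(-2m/\log^3(2m))$ after each edge is deleted independently with probability $\alpha$. The implied constant is absolute.*

*Proof:* Replace each vertex of degree $d$ by a path on $d$ vertices, each carrying one of its edges. The resulting graph has $2m$ vertices and maximum degree at most $3$, and it has $G$ as a minor. Apply Thm. 1 with $k=0$ and $\beta=0$. ∎

## VII. Conclusion

When a chip can be tested and configured, permanently missing connections cost a constant factor for every bounded-degree wiring diagram, apart from an unavoidable logarithmic cost per pin.

The result is asymptotic. Its constants are very large, and it counts wires without regard to their physical length. It also allows a connection to be stretched over $O(\log n)$ wires. We do not know how far this stretch can be reduced at linear cost. It would also be useful to know whether the cells can configure themselves quickly, using only their local observations of missing wires.

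## Appendix A: Long-Range Routing

We prove Lem. 3. The combination of a flow phase, random walks, and the local lemma follows [7], [20].

Let $P$ be the identity matrix minus one eighth of the Laplacian of $L$. It is symmetric, stochastic, and positive semidefinite. Put $\ell=\lceil(8/\gamma)\log(2N)\rceil$. For $s\ge\ell$, the spectral gap gives
$$\frac1{2|L|}\le P^s(y,z)\le\frac3{2|L|}\quad\text{for all }y,z.\tag{3}$$
In particular, $L$ has diameter at most $\ell$.

*Blocks.* Put $m=96(2\ell+1)^2$. The tour around a breadth-first spanning tree has $2(|L|-1)$ terms and visits each vertex at most four times. Cut it into blocks of $4m$ consecutive terms, discarding the remainder. Each block has at least $m$ distinct vertices and spans a subtree of diameter at most $2\ell$. Each vertex lies in at most four blocks.

There are $\Omega(N/\log^2N)$ blocks. After splitting the pairs into $O(1)$ batches, we may assume that there are at least as many blocks as endpoints.

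*From endpoints to blocks.* Put one unit of supply at each endpoint, and one unit of demand at the first vertex of each of equally many blocks. Give every edge capacity $c_0=\lceil16/\gamma\rceil$. If $|A|\le|L|/2$, the net supply of $A$ has absolute value at most $4|A|\le c_0|\partial A|/2$. So an integral flow exists. Choose one that minimizes the sum of the absolute edge flows.

By the same inequality, at most three quarters of the edges of $\partial A$ are saturated outward, and at most three quarters inward. Hence forward and backward balls along unsaturated directions grow geometrically until they exceed half the graph. Any vertex can therefore reach any other in $O(\log N)$ unsaturated steps.

Decompose the flow into paths. Each has length $O(\log N)$, since a longer one could be replaced by a short unsaturated path, lowering the cost. Every endpoint is now joined to its own block, with total load $O(1)$.

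*Between blocks.* Let $A_i$ and $A_i'$ be the vertex sets of the two blocks of pair $i$. Independently for each $i$, take a $P$-walk of $2\ell$ steps from a uniform vertex of $A_i$, conditioned to end in $A_i'$.

By (3), the conditioning multiplies the probability of being at a given vertex at a time $s\le\ell$ by at most $3$. The initial distributions sum to at most $4/m$ at each vertex, and $P$ preserves this bound. So the expected number of walks at a given vertex at time $s$ is at most $12/m$. By reversal, the same holds for $s\ge\ell$. Consequently, for each $i$,
$$\sum_{j\ne i}\Pr[\text{walks }i\text{ and }j\text{ share a vertex}]\le\frac{12(2\ell+1)^2}{m}=\frac18.$$

We use the following case of the Moser–Tardos theorem [21]. Suppose that bad events are determined by independent variables, and that for each bad event the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then resampling finds an outcome that avoids all of them, and the expected number of resamplings is at most the number of events.

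Here the variables are the walks and the bad events are the intersections. We obtain disjoint walks. Joining them to the flow paths through the block subtrees proves the lemma. ∎

## Appendix B: Random Permutations Are Good

We prove Prop. 1 in three steps.

*Expansion.* Suppose that $1\le|A|=m\le N/2$ and $|\partial A|<hm$ in $Y_u$. Then $A$ is a union of at most $hm$ arcs, and at most $hm$ of its elements are mapped outside $A$ by $u$. Specifying the starting points and lengths of the arcs bounds the number of such unions by
$$\sum_{j\le hm}\binom Nj\binom mj\le\Big(\frac{eN}{hm}\Big)^{hm}\Big(\frac eh\Big)^{hm}.$$
For a fixed $A$, the condition on $u$ has probability at most $(e/h)^{hm}(m/N)^{(1-h)m}$. The product of these bounds is at most $\big(1.2\,(m/N)^{0.98}\big)^m$. This is at most $0.61^m$, and it tends to zero for each fixed $m$. Its sum over $m\le N/2$ is therefore $o(1)$.

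*Short elements survive $f$.* We show that $f(g)\ne1$ whenever $g\ne1$ has length at most $r$. This is a quantitative case of Baumslag's argument [15]; see also [16].

A *syllable* of a word is a maximal subword in $a,b$ alone or in $a',b'$ alone. Among words of length at most $r$ that represent $g$, choose one with the fewest syllables, and subject to that a shortest one. Its syllables are reduced. If there is only one, then $f(g)$ is conjugate to a nonempty reduced word.

Otherwise no syllable is a power of $[a,b]$ or $[a',b']$. Such a syllable could be rewritten in the other two letters, at the same length, and joined to its neighbors. So $f(g)$ is an alternating product of powers $w^{\pm M}$ and reduced words $v\notin\langle w\rangle$ of length at most $r$, with at least one power.

Reduce a factor $w^{\pm M}vw^{\pm M}$. Cancellation against $v$ removes at most $r$ letters from each power. If $v$ disappears, what remains is $PQ^{-1}$, where $P$ and $Q$ are prefixes of $w^{\pm M}$. The eight two-letter subwords of the cyclic words $w$ and $w^{-1}$ are distinct. If $P$ and $Q$ ended in the same two letters, they would therefore be prefixes of the same power, with lengths congruent modulo $4$. This would give $PQ^{-1}\in\langle w\rangle$ and hence $v\in\langle w\rangle$, a contradiction.

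So each power loses at most $r+1$ letters at either end. It has $4(r+1)$ letters, so part of it survives, and $f(g)\ne1$.

*Short words have few fixed points.* Fix a site $x$ and a nonempty reduced word in $a,b$ of length $\ell<N/2$. Follow the word from $x$, revealing values of $u$ and $u^{-1}$ as they are needed. Call a revealed value a *collision* if it lies within circular distance $\ell$ of a site already visited.

Until a collision occurs, the walk visits no site twice, and each letter $b^{\pm1}$ reveals a new value. This follows by induction, because the word is reduced and each run of letters $a^{\pm1}$ has length at most $\ell$. Each new value is a collision with probability at most $\ell(2\ell+1)/(N-\ell)$. So the word fixes $x$ with probability $O(\ell^3/N)$.

An irregular site is fixed by $f(g)$ for some $g\ne1$ of length at most $r$. There are at most $9^r$ such elements, and each $f(g)$ is a nontrivial word of length $O(r^2)$. The expected number of irregular sites is thus $O(9^rr^6)=o(\sqrt N)$. Markov's inequality completes the proof. ∎

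## References

[1] L. Chang, A. Chatterjee, and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317, 2016.

[2] P. Elias, "Computation in the presence of noise," *IBM J. Res. Develop.*, 1958.

[3] J. R. Heath, P. J. Kuekes, G. S. Snider, and R. S. Williams, "A defect-tolerant computer architecture: Opportunities for nanotechnology," *Science*, 1998.

[4] J. Tang, D. Wang, Y. Polyanskiy, and G. Wornell, "Defect tolerance: Fundamental limits and examples," arXiv:1610.02578, 2016.

[5] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, 1994.

[6] A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein, and C. Scheideler, "The effect of faults on network expansion," arXiv:cs/0404029, 2004.

[7] A. Broder, A. Frieze, and E. Upfal, "Existence and construction of edge-disjoint paths on expander graphs," *SIAM J. Comput.*, 1994.

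[8] N. Draganić and R. Nenadov, "Edge-disjoint paths in expanders: Online with removals," arXiv:2310.13082, 2023.

[9] N. Alon and F. R. K. Chung, "Explicit construction of linear sized tolerant networks," *Discrete Math.*, 1988.

[10] J. Friedman and N. Pippenger, "Expanding graphs contain all small trees," *Combinatorica*, 1987.

[11] T. Yamada, K. Nomura, and S. Ueno, "Sparse networks tolerating random faults," *Discrete Appl. Math.*, 2004.

[12] F. T. Leighton and C. E. Leiserson, "Wafer-scale integration of systolic arrays," *IEEE Trans. Comput.*, 1985.

[13] F. T. Leighton, B. M. Maggs, and R. K. Sitaraman, "On the fault tolerance of some popular bounded-degree networks," *SIAM J. Comput.*, 1998.

[14] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, 1982.

[15] G. Baumslag, "On generalised free products," *Math. Z.*, 1962.

[16] L. Louder and M. Magee, "Strongly convergent unitary representations of limit groups," arXiv:2210.08953, 2022.

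[17] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[18] Á. Timár, "Boundary-connectivity via graph theory," *Proc. Amer. Math. Soc.*, 2013.

[19] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.

[20] T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan, "New algorithmic aspects of the Local Lemma with applications to routing and partitioning," *SIAM J. Comput.*, 2001.

[21] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, 2010.
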